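# Approximation Schemes for Facility Locations of Planar Dynamic Flow Networks with Bounded Capacity Spread or a Relaxed Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of placing $\kappa$ facilities in a dynamic flow network so that as many evacuees as possible reach them by a deadline $t$. Suriya, Suppakitpaisarn, Chaidee, and Sukkasem proved that the objective is submodular, which gives the approximation ratio $1-1/e$. We ask whether the planarity of road networks permits a better ratio. For planar networks, and for networks excluding any fixed minor, we give randomized polynomial-time approximation schemes in two settings. In the first, the deadline is met exactly, and the total capacity at each vertex is at most a constant times the smallest edge capacity. In the second, capacities are arbitrary, and the deadline is extended to $(1+\varepsilon)t$. Both schemes open exactly $\kappa$ facilities and allow arbitrary transit times and populations. With arbitrary capacities and an exact deadline, we prove that the problem is APX-hard on planar networks of bounded degree when numbers are written in binary.

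**Keywords and phrases** Approximation Schemes, Dynamic Networks, Facility Location, Local Search, Planar Graphs

## 1 Introduction

A dynamic flow network [12] models an evacuation. Vertices hold evacuees, and each edge has a transit time and a limit on the number of people who may enter it per time step. Most work on locating facilities in such networks minimizes the evacuation time on paths and trees, as surveyed in [14]. For general graphs, Belmonte et al. [2] give an approximation scheme for that objective when the number of facilities is fixed.

Suriya et al. [21] fix the deadline instead. They show that the number $\mathsf{flow}_t(S)$ of evacuees who can reach a facility set $S$ by time $t$ is monotone and submodular in $S$. The greedy algorithm [19] therefore has ratio $1-1/e$. This is optimal in general networks unless P = NP, because the problem contains maximum coverage [9].

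The network in their experiments, however, is far from general. It is a planar street map of Chiang Mai, with capacities proportional to road widths. This suggests a question: *is $1-1/e$ still the limit on planar networks whose roads have comparable capacities?*

### 1.1 Our Contributions

Let $c_{\min}$ be the smallest edge capacity. The *capacity spread* is the largest total capacity of the edges at a vertex, divided by $c_{\min}$. It is bounded when junctions have bounded degree and roads have comparable widths. Let $\mathrm{OPT}$ be the optimum for $\kappa$ facilities and deadline $t$. Our main result is the following (Corollary 13).

> Fix $\varepsilon>0$ and an excluded minor. In randomized polynomial time, one can place $\kappa$ facilities that receive at least $(1-\varepsilon)\mathrm{OPT}$ evacuees
>
> 1. by time $t$, if the capacity spread is bounded by a constant;
> 2. by time $(1+\varepsilon)t$, for arbitrary capacities.

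Some such restriction is necessary. With an exact deadline and arbitrary binary-encoded data, the problem is APX-hard on planar networks of maximum degree 7 (Theorem 14). Also, an exact polynomial algorithm for the first setting would imply P = NP. With unit data and $t=1$, that setting contains dominating set in planar graphs of maximum degree 3 [13].

To our knowledge, no ratio above $1-1/e$ was known in either setting. The closest results are local search schemes for geometric packing and covering [4, 18], for $k$-median in minor-free graphs [7], and for maximum coverage problems such as maximum domination in minor-free graphs [5]. Those problems have no edge capacities. For static capacitated flows, Andreev et al. [1] give a scheme for the covering problem on graphs of bounded treewidth, with capacities exceeded by a factor $1+\varepsilon$.

The usual analysis of local search applies a separator theorem to a sparse graph relating two solutions. The obstacle here is that many routes can cross each other at different times. We use three ideas.

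- Routes with few crossings can be split into small clusters by a separator theorem.
- For routes with many crossings, the imbalances caused by a random exchange of clusters nearly cancel, for all cheap cuts simultaneously.
- After the objective is smoothed, the existence of a profitable random exchange implies the existence of a profitable exchange of constant size.

Several ingredients come from earlier work. Filmus and Ward [10] guide local search by values of random subsets. Chaplick et al. [5] balance clusters by prefix sums to respect a cardinality constraint. Fleischer and Skutella [11] average flows over time shifts, as we do for cuts. The sampling step in Lemma 6 follows the style of Clarkson and Shor [6].

### 1.2 Paper Organization

Section 2 gives the definitions, the known results that we use, and the algorithm. Section 3 proves the approximation guarantee. Section 4 proves the hardness result, and Section 5 concludes.

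## 2 Preliminaries

### 2.1 Problem Definition

A network consists of an undirected graph $G=(V,E)$, populations $\mathsf n(v)\ge0$, capacities $c(e)\ge1$, and transit times $d(e)\ge0$. All numbers are integers in binary. Each edge is regarded as two opposite arcs, and $\operatorname{dist}$ denotes distance with respect to $d$.

The *time-expanded network* has a source $x^*$ and a *point* $(v,s)$ for every $v\in V$ and $s\in\mathbb Z$. It has three kinds of arcs:

- supply arcs $x^*\to(v,0)$ of capacity $\mathsf n(v)$;
- waiting arcs $(v,s)\to(v,s+1)$ of infinite capacity;
- road arcs $(u,s)\to(v,s+d(u,v))$ of capacity $c(u,v)$.

Let $T$ be a finite set of points with nonnegative times, called *terminals*. A *flow to $T$* respects the capacities, is conserved at all other points, and has a nonnegative net inflow, or *load*, at each terminal. It uses only times between $0$ and the latest terminal. Write $\operatorname{val}(T)$ for the maximum total load. Then $\mathsf{flow}_t(S)=\operatorname{val}(S\times\{t\})$.

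▶ **Problem 1** ([21]). *Given a network and integers $t\ge0$ and $1\le\kappa\le|V|$, find $S\subseteq V$ with $|S|=\kappa$ that maximizes $\mathsf{flow}_t(S)$.*

### 2.2 Flows, Cuts, and Separators

For $\alpha:V\to\mathbb Z$, let $W(\alpha)=\{(v,s):s\le\alpha(v)\}$. The arcs entering this set have total capacity

$$\operatorname{cost}(\alpha)=\sum_{v:\alpha(v)\ge0}\mathsf n(v)+\sum_{(u,v)}c(u,v)\,\big(\alpha(v)-\alpha(u)-d(u,v)\big)^+ .\tag{1}$$

The second sum is unchanged when a constant is subtracted from $\alpha$. Hence $\operatorname{cost}(\alpha-i)\le\operatorname{cost}(\alpha)$ for $i\ge0$.

▶ **Proposition 1.**

1. *The function $\operatorname{val}$ is monotone and submodular, and it can be evaluated in polynomial time.*
2. *Let $T_0\subseteq T$. For every maximum flow to $T_0$, there is a maximum flow to $T$ with the same loads on $T_0$. Its load at $z\in T\setminus T_0$ is at most $\operatorname{val}(T_0\cup\{z\})-\operatorname{val}(T_0)$.*
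3. *$\operatorname{val}(T)=\min\{\operatorname{cost}(\alpha):T\subseteq W(\alpha)\}$.*

These facts are standard. For submodularity, see [17, 21]. Polynomial-time evaluation uses minimum-cost flows and submodular function minimization [15]. Different terminal times are handled by delayed arcs to a common sink. Part 2 holds because augmenting paths never decrease a load, while no set of terminals receives more than its value. Part 3 is the max-flow min-cut theorem, since no waiting arc enters the sink side of a finite cut. We call a minimizer $\alpha$ a *minimum cut*.

We also use the following theorem. It was stated by Lee [16], whose proof had a flaw, and proved by Davies, Rzążewski, Spalding-Jamieson, and Walczak [8].

▶ **Theorem 2** ([8]). *For every $h$ there is $c_h\ge1$ with the following property. Take a finite family of connected vertex sets in a $K_h$-minor-free graph. If its intersection graph has $x$ vertices and $m$ edges, then some set of at most $c_h\sqrt m$ vertices can be deleted so that every remaining component has at most $2x/3$ vertices.*

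### 2.3 Local Search on a Smoothed Objective

We treat both settings together. Fix $h$, $\lambda\ge1$, and $\varepsilon$, where $1/\varepsilon\ge4$ is an integer. The algorithm receives a $K_h$-minor-free instance and an integer $\Theta\ge0$ such that

$$\min\Big\{t,\ \frac{\mathrm{OPT}}{\kappa\,c_{\min}}\Big\}\le\lambda(\Theta+1).\tag{2}$$

Its output is evaluated at time $t^*=t+3\Theta$. We assume $\kappa\ge1/\varepsilon$, since otherwise enumeration solves the problem.

The algorithm first fixes a small facility set $S_0$. For $X\subseteq V\setminus S_0$, define

$$g_\tau(X)=\operatorname{val}\big((X\times\{\tau\})\cup(S_0\times\{\tau+\Theta\})\big).$$

A random *scenario* $\omega=(\tau,Z)$ is drawn as follows. The deadline $\tau$ is uniform in $\{t,\dots,t+\Theta\}$. Independently, $p$ is uniform in $[1-2\varepsilon,1-\varepsilon]$, and $Z$ contains each vertex independently with probability $p$. The smoothed objective is

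$$F(X)=\mathbb E_\omega\,g_\tau(X\cap Z).$$

The constant $r^*=r^*(h,\lambda,\varepsilon)$ below is specified in Section 3.3.

**Algorithm 1** Smoothed local search.

1. Compute a greedy set $S_{\rm gr}$ of size $\kappa$ for $\mathsf{flow}_{t^*}$. If its value is zero, return it. Otherwise, scale all populations and capacities by a common factor so that its value is $\kappa/2$.
2. Let $S_0$ consist of the first $\lceil\varepsilon\kappa\rceil$ greedy choices for $\mathsf{flow}_{t+\Theta}$. Put $k=\kappa-|S_0|$.
3. Choose any $k$-element set $A\subseteq V\setminus S_0$.
4. Estimate $F(A')$ to within $\varepsilon/4$ for every $k$-element set $A'\subseteq V\setminus S_0$ with $|A'\setminus A|\le r^*$. If some estimate exceeds that of $A$ by at least $\varepsilon$, replace $A$ by that set and repeat this step. Allow at most $2\kappa/\varepsilon+1$ rounds.
5. Return the better of $S_{\rm gr}$ and $S_0\cup A$ under $\mathsf{flow}_{t^*}$.

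From here through Theorem 12 we use the scaled units. The greedy guarantee gives $\mathsf{flow}_{t^*}(S)\le\kappa$ whenever $|S|\le\kappa$. Consequently,

$$g_\tau(X)\le\mathsf{flow}_{t^*}(S_0\cup X)\le\kappa\qquad(|X|\le k,\ \tau\le t+2\Theta).\tag{3}$$

The greedy gains in Step 2 are nonincreasing and sum to at most $\kappa$. Thus adding any vertex to $S_0$ increases $\mathsf{flow}_{t+\Theta}$ by at most $1/\varepsilon$. Closing the new facility earlier cannot increase this gain. By submodularity, neither can adding later terminals at the vertices of $S_0$. Therefore

$$g_\tau(X\cup\{v\})-g_\tau(X)\le1/\varepsilon\qquad(t\le\tau\le t+\Theta).\tag{4}$$

By (3) and Hoeffding's inequality, polynomially many samples make all estimates accurate with high probability. We assume that they are accurate. Each replacement then gains at least $\varepsilon/2$, so the search reaches a local optimum within the allowed rounds. At that point,

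$$F(A')-F(A)\le3\varepsilon/2\quad\text{for every set $A'$ considered in Step 4.}\tag{5}$$

## 3 Proof for the Approximation Guarantee

If $\mathrm{OPT}\le\kappa/2$, then $S_{\rm gr}$ already suffices. We therefore assume $\mathrm{OPT}>\kappa/2$.

Let $A$ be the final set of the algorithm. By submodularity, some $k$ facilities of an optimal solution have value at least $(k/\kappa)\mathrm{OPT}$. Removing those in $S_0$ and padding gives a $k$-element set $B\subseteq V\setminus S_0$ with $\mathsf{flow}_t(S_0\cup B)\ge(1-2\varepsilon)\mathrm{OPT}$. Again by submodularity, keeping each element with probability $p$ retains at least a $p$ fraction of the value in expectation. Hence

$$F(B)\ge(1-4\varepsilon)\mathrm{OPT}.\tag{6}$$

We will show that $F(A)\ge F(B)-96\varepsilon\kappa$.

### 3.1 Strings and Their Crossings

For each scenario $\omega=(\tau,Z)$, fix a maximum flow $\varphi_0$ for $g_\tau(\emptyset)$. Extend it by Proposition 1 to rational maximum flows $\varphi_A$ for $g_\tau(A\cap Z)$ and $\varphi_B$ for $g_\tau(B\cap Z)$. For $u\in A\cup B$, let $\ell_A(u)$ and $\ell_B(u)$ be their loads at $(u,\tau)$, taken as zero when that point is not a terminal. By (4), these loads are at most $1/\varepsilon$.

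Decompose $\varphi_B-\varphi_A$ into weighted paths and cycles. They traverse an arc forwards when the difference is positive and backwards when it is negative. Split every path passing through $x^*$ at $x^*$. No path ends at a terminal of $S_0$, because the two flows have equal loads there.

▶ **Definition 3.** *A* string *of $\omega$ is a path of this decomposition that avoids $x^*$. Its weight is denoted by $w(P)$. On the disjoint union of the strings of all scenarios, define $\mu(P)=\Pr[\omega]\,w(P)$, where $\omega$ is the scenario of $P$.*

Both ends of a string are at vertices of $A\cup B$, and the vertices it visits form a connected set in $G$. In one scenario, the strings have total weight at most $\sum_u\ell_A(u)\le\kappa$. Those with an end at a given vertex have total weight at most $1/\varepsilon$. The weights $\mu(P)$ are rational and sum to at most $\kappa$.

Let $W$ be a set of points, and let $\partial W$ be the set of arcs with exactly one end in $W$. A string visiting $W$ uses $\partial W$ or has an end in $W$. Thus, in each scenario,

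$$w(\text{strings visiting }W)\le\sum_{a\in\partial W}|\varphi_B(a)-\varphi_A(a)|+\sum_{u\in A\cup B:\,(u,\tau)\in W}\big(\ell_A(u)+\ell_B(u)\big).\tag{7}$$

▶ **Lemma 4.** *Fix a scenario and a set $X\subseteq V\setminus S_0$. If $\alpha$ is a minimum cut for $g_\tau(X)$, then the strings of this scenario visiting $W(\alpha)$ have total weight at most $4|X|/\varepsilon$.*

**Proof.** Put $W=W(\alpha)$. In the residual network of $\varphi_0$, the capacity entering $W$ is $\operatorname{cost}(\alpha)-g_\tau(\emptyset)$, which is at most $|X|/\varepsilon$ by (4).

The difference $\varphi_A-\varphi_0$ is a flow in this residual network, so at most $|X|/\varepsilon$ of it enters $W$. The amount entering equals the amount leaving plus the loads $\ell_A$ in $W$. Hence $\sum_{a\in\partial W}|\varphi_A(a)-\varphi_0(a)|$ plus these loads is at most $2|X|/\varepsilon$. The same holds for $B$. The triangle inequality and (7) finish the proof. ◀

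Define

$$H_0=\min\big\{t+1,\ \lceil64/(\varepsilon^3c_{\min})\rceil\big\},\qquad H=H_0+2\Theta.$$

Condition (2) and $\mathrm{OPT}>\kappa/2$ give

$$H\le\lambda'(\Theta+1),\qquad\text{where }\lambda'=128\lambda/\varepsilon^3+2.\tag{8}$$

▶ **Definition 5.** *Let $P$ and $Q$ be strings, possibly of different scenarios.*

- *$Q$ is* near *$P$ if they visit a common vertex at times differing by at most $H$. The set of such $Q$ is $\operatorname{near}(P)$.*
- *$Q$* trails *$P$ if it visits some vertex more than $H$ steps after a visit of $P$ to that vertex.*
- *$U(P)$ is the set of $u\in A\cup B\cup S_0$ such that $P$ visits a point $(v,s)$ with $s+\operatorname{dist}(v,u)\le t-H_0$.*
- *$P$ is* early *if $U(P)\cap S_0\ne\emptyset$ or $|U(P)|\ge1/\varepsilon^2$.*

The next two lemmas show that crossings with a large time difference are sparse, apart from a set of strings of small weight.

▶ **Lemma 6.** *The early strings have total $\mu$-weight at most $34\varepsilon\kappa$.*

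**Proof.** If $H_0=t+1$, every $U(P)$ is empty. So assume $H_0\ge64/(\varepsilon^3c_{\min})$, and fix a scenario. For $X\subseteq A\cup B$, let $w_X$ be the total weight of its strings with $U(P)\cap(S_0\cup X)\ne\emptyset$. We first prove

$$w_X\le8|X|/\varepsilon+\varepsilon\kappa.\tag{9}$$

For each such string, choose a point $(v,s)$ on it with $s+\operatorname{dist}(v,S_0\cup X)\le t-H_0$, and place its weight on $v$. Take a shortest-path forest directed towards the roots $S_0\cup X$, and process it from the leaves. A non-root vertex holding weight at least $8/\varepsilon$ is marked and keeps that weight. Any other non-root vertex passes its weight to its parent. Mark all roots as well. The set $X'$ of marked vertices outside $S_0$ satisfies

$$|X'|\le|X|+\varepsilon w_X/8.$$

A *branch* is a component of the forest induced by the unmarked vertices, together with the arc from its top vertex to the marked parent. Branches are arc-disjoint, and the weight originally placed on each is less than $8/\varepsilon$.

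Let $\alpha$ be a minimum cut for $g_\tau(X')$. Since $|X|\le2\kappa$ and $w_X\le\kappa$, its cost is at most $\kappa+|X'|/\varepsilon\le4\kappa/\varepsilon$. Call a branch *bad* if the sum of $(\alpha(v)-\alpha(u)-d(u,v))^+$ over its arcs exceeds $H_0$. By (1), there are at most $4\kappa/(\varepsilon c_{\min}H_0)\le\varepsilon^2\kappa/16$ bad branches. They hold weight at most $\varepsilon\kappa/2$.

Every marked vertex has $\alpha\ge t$. For $v$ in a branch that is not bad, summing along the path to its nearest marked ancestor gives

$$\alpha(v)\ge t-\operatorname{dist}(v,S_0\cup X)-H_0.$$

Thus every chosen point outside the bad branches lies in $W(\alpha)$. By Lemma 4,

$$w_X\le4|X'|/\varepsilon+\varepsilon\kappa/2\le4|X|/\varepsilon+w_X/2+\varepsilon\kappa/2,$$

which proves (9).

Now put each vertex of $A\cup B$ in $X$ independently with probability $\varepsilon^2$. Then $\mathbb E\,w_X\le17\varepsilon\kappa$. Every early string is counted with probability at least $1-1/e>1/2$. This proves the bound in each scenario, and hence for $\mu$. ◀

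▶ **Lemma 7.** *If $P$ is not early, the strings that trail $P$ have total $\mu$-weight at most $4/\varepsilon^3$.*

**Proof.** Consider the points $(v,s')$ such that $P$ visits $(v,s)$ for some $s<s'-H$. Let $W$ be the set of all points reachable from them along arcs. Every string that trails $P$ visits $W$, and no arc leaves $W$.

Fix any scenario. Its terminals have times at most $t+2\Theta$. If one at vertex $u$ lies in $W$, then some point $(v,s)$ of $P$ satisfies

$$s+\operatorname{dist}(v,u)\le t+2\Theta-H=t-H_0,$$

so $u\in U(P)$. Hence $W$ contains no terminal of $S_0$ and fewer than $1/\varepsilon^2$ other terminals. Each of $\varphi_A$ and $\varphi_B$ has load at most $1/\varepsilon^3$ in $W$, and this load equals its total flow on $\partial W$. Apply (7) and average over the scenarios. ◀

### 3.2 Clusters

▶ **Lemma 8.** *For every $M\ge8/\varepsilon^3$ there is an integer $r(M)\ge M$, depending only on $M,h,\varepsilon$, such that $A\cup B$ has a partition into clusters with the following properties.*

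1. *Every cluster $K$ satisfies $|K|\le r(M)$ and $|K\cap A|=|K\cap B|$.*
2. *Among the strings that are not early and satisfy $\mu(\operatorname{near}(P))\le M$, those with ends in different clusters have total $\mu$-weight at most $3\varepsilon\kappa$.*

**Proof.** Choose a positive integer $N$ making every $N\mu(P)$ integral. Take $N\mu(P)$ copies of each string that is not early and has $\mu(\operatorname{near}(P))\le M$. Join two copies when they visit a common vertex of $G$. Two adjacent copies are near each other, or one trails the other. By Lemma 7, any $x$ copies therefore span at most $xN(M/2+4/\varepsilon^3)\le xNM$ edges.

Put $\rho=36c_h^2M/\varepsilon^2$. Apply Theorem 2 repeatedly until every component has at most $\rho N$ copies. When a component of size $x$ is split, charge $c_h\sqrt{NM/x}$ to each of its copies. This pays for the separator. The successive components containing a given copy shrink by a factor of at least $3/2$, so its total charge is at most

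$$c_h\sqrt{M/\rho}\,\sum_{i\ge0}(2/3)^{i/2}\le\varepsilon.$$

Thus at most $\varepsilon\kappa N$ copies are deleted.

All surviving copies with an end at a vertex $u$ lie in one component. If there are at least $\varepsilon N$ of them, assign $u$ to that component. The vertices assigned to one component form a group, and each remaining vertex forms a group by itself. Every group has size at most $r_0=\lceil2\rho/\varepsilon\rceil$. A copy joining different groups was deleted or has an end at an unassigned vertex. There are at most $\varepsilon\kappa N+2\kappa\cdot\varepsilon N$ such copies.

It remains to balance the groups. Their imbalances $|K\cap A|-|K\cap B|$ are integers in $[-r_0,r_0]$ with sum zero. Order them so that all prefix sums lie in $[-r_0,r_0]$, by following each nonzero prefix sum with an imbalance of the opposite sign. Two of the first $2r_0+2$ prefix sums coincide, unless the list ends sooner. In either case, some nonempty collection of at most $2r_0+1$ groups has total imbalance zero. Merge it into a cluster, remove it, and repeat. This gives $r(M)=r_0(2r_0+1)$. ◀

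### 3.3 Random Exchanges

For a set $J$ of clusters, let $A^J$ agree with $B$ inside the clusters of $J$ and with $A$ elsewhere. Then $|A^J|=k$. We abbreviate $A^{\{K\}}$ to $A^K$. The notation $J\sim\delta$ means that each cluster is chosen independently with probability $\delta$, independently of the scenario.

We first show that a random exchange gains little more than the sum of its parts.

▶ **Lemma 9.** *Suppose that all clusters have size at most $r$, and put $\Gamma=4r2^r\varepsilon^{-r-2}$. For $0\le\delta\le1/2$,*

$$\mathbb E_{J\sim\delta}F(A^J)\le F(A)+\delta\sum_K\big(F(A^K)-F(A)\big)+\delta^2\Gamma\kappa.$$

**Proof.** The function $\Psi(x)=\mathbb E_{J\sim x}F(A^J)$ is a polynomial with $\Psi(0)=F(A)$ and $\Psi'(0)=\sum_K(F(A^K)-F(A))$. It suffices to prove $\Psi''(x)\le2\Gamma\kappa$ for $0\le x\le1/2$.

Fix $\tau$, and write $g(Y\mid X)=g_\tau(X\cup Y)-g_\tau(X)$. Exchanging a cluster $K$ first removes $K^-=K\setminus B$ and then adds $K^+=K\setminus A$.

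The derivative $\Psi''(x)$ is a sum over ordered pairs of distinct clusters $K,K'$. Each summand is the expected mixed second difference for the two exchanges, with $J\sim x$ on the other clusters. Split both exchanges into their two steps. By submodularity, the removal–removal and addition–addition terms are nonpositive. The other two terms are $I(K,K')$ and $I(K',K)$, where

$$I(K,K')=f_Y(Z\setminus K^-)-f_Y(Z),\qquad f_Y(Z)=g\big(Y\mid(A^J\setminus K'^-)\cap Z\big),$$

and $Y=K'^+\cap Z$.

Fix $K'$, a set $J\not\ni K'$, and any fixed $Y\subseteq K'^+$. The function $f=f_Y$ is nonincreasing in $Z$, and by (4) it takes values in $[0,r/\varepsilon]$. Define $\partial_af(Z)=f(Z\setminus\{a\})-f(Z\cup\{a\})\ge0$. Differentiating the product measure, as in Russo's formula [20], gives

$$\sum_a\mathbb E[\partial_af\mid p]=-\frac{d}{dp}\mathbb E[f\mid p].$$

Since $p$ is uniform on an interval of length $\varepsilon$, we obtain $\sum_a\mathbb E\,\partial_af\le r/\varepsilon^2$.

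Remove the elements of $K^-$ from $Z$ one at a time. Given $p$, removing at most $r$ specified elements has the same effect as conditioning on their absence. That event has probability at least $\varepsilon^r$. Since the clusters are disjoint,

$$\sum_{K\ne K'}\mathbb E\big[f(Z\setminus K^-)-f(Z)\big]\le\varepsilon^{-r}\sum_a\mathbb E\,\partial_af\le r\varepsilon^{-r-2}.$$

All these differences are nonnegative. We may therefore account for the random $Y$ by summing over its at most $2^r$ values. Conditioning on $K\notin J$ costs a factor of at most $1/(1-x)\le2$. There are at most $2\kappa$ choices of $K'$, and each term $I$ occurs twice. Averaging over $\tau$ gives $\Psi''(x)\le8r2^r\varepsilon^{-r-2}\kappa=2\Gamma\kappa$. ◀

We now choose the constants. Given $M$, let $r=r(M)$, let $\Gamma$ be as in Lemma 9, and put

$$\delta=\frac\varepsilon\Gamma,\qquad\eta=\varepsilon\delta,\qquad L=\Big\lceil\frac{2\lambda'}{\eta^2}\Big\rceil+2,\qquad\beta=\frac\eta L,\qquad M^+=\frac{2r}{\varepsilon\beta\eta^2}.\tag{10}$$

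Define $M_0=8/\varepsilon^3$ and $M_{j+1}=M_j^+$. Algorithm 1 uses $r^*=\max_{j<1/\varepsilon}r(M_j)$, which depends only on $h,\lambda,\varepsilon$.

The intervals $(M_j,M_{j+1}]$ are disjoint. Hence, for some $j<1/\varepsilon$, the strings with $\mu(\operatorname{near}(P))\in(M_j,M_{j+1}]$ have total $\mu$-weight at most $\varepsilon\kappa$. Fix $M=M_j$, the constants (10), and the partition from Lemma 8.

Call a string *heavy* if $\mu(\operatorname{near}(P))>M^+$. By Lemmas 6 and 8 and the choice of $j$,

$$\mu(\text{non-heavy strings joining different clusters})\le38\varepsilon\kappa.\tag{11}$$

Heavy strings may join different clusters freely. To handle them, we use the fact that road capacities do not change over time.

▶ **Lemma 10.** *Suppose that $\operatorname{cost}(\alpha)\le\kappa$. For every integer $s$,*

$$\sum_Q\mu(Q)\,\big|\{\text{arcs of }Q\text{ in }\partial W(\alpha-s)\}\big|\le6\kappa.$$

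**Proof.** Let $\varphi$ be $\varphi_A$ or $\varphi_B$ in any scenario. No waiting arc enters $W(\alpha-s)$. The entering road arcs have total capacity equal to the second sum in (1), which is at most $\kappa$. Supply arcs carry at most $\kappa$ in total, so at most $2\kappa$ of $\varphi$ leaves the set.

Thus $\varphi$ carries at most $3\kappa$ on the road and waiting arcs of the boundary. Strings use only road and waiting arcs, and their total weight on an arc $a$ is at most $\varphi_A(a)+\varphi_B(a)$. Averaging over the scenarios proves the lemma. ◀

▶ **Lemma 11.** $\ \mathbb E_{J\sim\delta}F(A^J)\ge(1-\delta)F(A)+\delta F(B)-92\varepsilon\delta\kappa.$

**Proof.** Put $D=\lfloor\eta(\Theta+1)\rfloor\le\Theta$ and $\sigma=\lceil\eta^2(\Theta+1)\rceil$. For $|X|\le k$, telescoping and (3) give

$$\mathbb E_\tau\big[g_{\tau+D}(X)-g_\tau(X)\big]\le\frac{D\kappa}{\Theta+1}\le\eta\kappa.\tag{12}$$

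Fix a scenario $(\tau,Z)$. Given $J$, let $\alpha$ be a minimum cut for $g_{\tau+D}(A^J\cap Z)$. Its cost is at most $\kappa$. For $0\le i\le D$, the set $W(\alpha-i)$ contains all terminals of $g_\tau(A^J\cap Z)$.

Let $y(z)$ be the fraction of these $D+1$ sets that contain the point $z$. Moving $z$ by fewer than $\sigma$ time steps changes $y(z)$ by at most $(\sigma-1)/(D+1)\le\eta$.

*Mixing the two flows.* Let $\theta_u$ be $1$ if the cluster of $u$ is in $J$, and $0$ otherwise. For a string $P$ from vertex $u$ to vertex $u'$, put $\xi_P=\theta_u-\theta_{u'}$.

Split the weight of every string into portions, and give each portion $\pi$ a *switching point* $z_\pi$ on its string. We specify these choices below, independently of $J$. Write $\nu_\pi$ for the weight of $\pi$ and $\xi_\pi$ for the value $\xi$ of its string.

Starting from $\varphi_A$, add the paths of the decomposition as follows.

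- A path between $x^*$ and a terminal at $u$ is added with multiplier $\theta_u$.
- A portion of a string from $u$ to $u'$ is added with multiplier $\theta_u$ before its switching point and $\theta_{u'}$ after it.

On every arc, the result lies between $\varphi_A$ and $\varphi_B$, so it respects the capacities. Its net inflows consist of the original loads on $S_0$, a load $(1-\theta_u)\ell_A(u)+\theta_u\ell_B(u)$ at each $(u,\tau)$, and an excess $\nu_\pi\xi_\pi$ at each $z_\pi$. The load at $(u,\tau)$ is zero unless $u\in A^J\cap Z$.

The net inflow to $W(\alpha-i)$ is at most $\operatorname{cost}(\alpha-i)\le\operatorname{cost}(\alpha)$. Averaging over $i$ yields

$$g_{\tau+D}(A^J\cap Z)\ge g_\tau(\emptyset)+\sum_u\big((1-\theta_u)\ell_A(u)+\theta_u\ell_B(u)\big)+\sum_\pi\nu_\pi\xi_\pi\,y(z_\pi).\tag{13}$$

The expectation over $J$ of the first two terms is $(1-\delta)g_\tau(A\cap Z)+\delta g_\tau(B\cap Z)$. We must bound the last sum, in which $y$ depends on $J$.

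*Non-heavy strings.* Each forms one portion with an arbitrary switching point. Its value $\xi$ is zero if its ends lie in one cluster. Otherwise, $\xi$ is nonzero with probability at most $2\delta$. By (11), these strings contribute at least $-76\varepsilon\delta\kappa$ on average over $J$ and the scenario.

*Heavy strings.* Split a heavy string $P$ into one portion for each $Q\in\operatorname{near}(P)$, with weight

$$\nu_\pi=\frac{w(P)\mu(Q)}{\mu(\operatorname{near}(P))}\le\frac{w(P)\mu(Q)}{M^+}\le\beta\mu(Q).\tag{14}$$

Choose points $(v,s)$ on $P$ and $(v,s')$ on $Q$ with $|s-s'|\le H$, and set $z_\pi=(v,s)$. Define the *offset* $o=\sigma\lfloor(s-s')/\sigma\rfloor$ and the point $\tilde z_\pi=(v,s'+o)$. This point lies on the copy of $Q$ shifted by $o$ time steps. By (8), there are at most $2H/\sigma+2\le L$ possible offsets. Replacing every $z_\pi$ by $\tilde z_\pi$ changes the sum in (13) by at most $\eta\kappa$.

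For each pair $(Q,o)$, order its portions by the position of $(v,s')$ along $Q$. By (14), this list can be cut into consecutive *blocks* $\mathcal B$ of weight $\nu(\mathcal B)\in[\beta\mu(Q),2\beta\mu(Q)]$, followed by a remainder of weight less than $\beta\mu(Q)$. The remainders have total weight at most $\beta L\kappa=\eta\kappa$. The blocks do not depend on $J$.

For each block,

$$\Big|\sum_{\pi\in\mathcal B}\nu_\pi\xi_\pi\,y(\tilde z_\pi)\Big|\le\Big|\sum_{\pi\in\mathcal B}\nu_\pi\xi_\pi\Big|+\nu(\mathcal B)\Big(\max_{\pi\in\mathcal B}y(\tilde z_\pi)-\min_{\pi\in\mathcal B}y(\tilde z_\pi)\Big).\tag{15}$$

For fixed $(Q,o)$, the differences $\max-\min$ sum to at most the total variation of $y$ along the shifted copy of $Q$. Apply Lemma 10 with $s=i+o$ and average over $0\le i\le D$. For each offset, the $\mu$-weighted sum of these variations is then at most $6\kappa$. So, for every $J$, the second terms in (15) sum to at most $2\beta\cdot L\cdot6\kappa=12\eta\kappa$.

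The first term in (15) does not involve the cut. Write the sum inside it as $\sum_Ka_K\mathbf 1[K\in J]$, where $a_K$ is the weight of the block's portions starting in $K$ minus the weight of those ending in $K$. Then $\sum_Ka_K=0$ and $\sum_K|a_K|\le2\nu(\mathcal B)$. Strings with an end in $K$ have total weight at most $r/\varepsilon$. Hence (14) and (10) give

$$|a_K|\le\frac{r\mu(Q)}{\varepsilon M^+}=\frac{\beta\eta^2\mu(Q)}2\le\frac{\eta^2\nu(\mathcal B)}2.$$

The sum has mean zero and variance at most $\sum_Ka_K^2\le\eta^2\nu(\mathcal B)^2$. Its expected absolute value is therefore at most $\eta\nu(\mathcal B)$. Over all blocks, this totals at most $\eta\kappa$.

Altogether, the heavy strings contribute at least $-15\eta\kappa$ in expectation. Average (13) over $J$ and the scenario, and apply (12). The total error is at most $76\varepsilon\delta\kappa+16\eta\kappa=92\varepsilon\delta\kappa$. ◀

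### 3.4 The Approximation Schemes

▶ **Theorem 12.** *Fix $h$, $\lambda\ge1$, and $\varepsilon>0$. There is a randomized polynomial-time algorithm that, given a $K_h$-minor-free instance of Problem 1 and an integer $\Theta\ge0$ satisfying (2), returns $\kappa$ facilities $S$ such that, with high probability,*

$$\mathsf{flow}_{t+3\Theta}(S)\ge(1-\varepsilon)\mathrm{OPT}.$$

**Proof.** Algorithm 1 examines $|V|^{O(r^*)}$ sets in each of $O(\kappa/\varepsilon)$ rounds, so it runs in polynomial time.

Every $A^K$ is considered in Step 4, and there are at most $2\kappa$ clusters. By (5), $\sum_K(F(A^K)-F(A))\le3\varepsilon\kappa$. Since $\delta\Gamma=\varepsilon$, Lemmas 9 and 11 give

$$(1-\delta)F(A)+\delta F(B)-92\varepsilon\delta\kappa\le F(A)+4\varepsilon\delta\kappa.$$

Hence $F(A)\ge F(B)-96\varepsilon\kappa$. Using (3), (6), and $\kappa<2\,\mathrm{OPT}$, we obtain

$$\mathsf{flow}_{t^*}(S_0\cup A)\ge F(A)\ge(1-196\varepsilon)\mathrm{OPT}.$$

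Running the algorithm with a sufficiently small accuracy parameter proves the theorem. ◀

▶ **Corollary 13.** *Fix $h$, $R\ge1$, and $\varepsilon\in(0,1)$. For a $K_h$-minor-free instance of Problem 1, one can find in randomized polynomial time a set $S$ of $\kappa$ facilities such that, with high probability:*

1. *$\mathsf{flow}_t(S)\ge(1-\varepsilon)\mathrm{OPT}$, if the capacity spread is at most $R$;*
2. *$\mathsf{flow}_{\lfloor(1+\varepsilon)t\rfloor}(S)\ge(1-\varepsilon)\mathrm{OPT}$, for arbitrary capacities.*

**Proof.** For part 2, apply Theorem 12 with $\Theta=\lfloor\varepsilon t/3\rfloor$ and $\lambda=3/\varepsilon$.

For part 1, let $\gamma$ be the greedy value for deadline $t$, so that $\gamma\le\mathrm{OPT}\le2\gamma$. Take $\Theta=\lfloor\varepsilon\gamma/(3\kappa Rc_{\min})\rfloor$. Then (2) holds with $\lambda=6R/\varepsilon$.

We may assume that evacuees stop at the first facility they reach. After time $0$, a facility receives at most $Rc_{\min}$ evacuees per step. The set from Theorem 12 therefore satisfies

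$$\mathsf{flow}_t(S)\ge\mathsf{flow}_{t+3\Theta}(S)-3\Theta\kappa Rc_{\min}\ge(1-2\varepsilon)\mathrm{OPT}.$$

Replace $\varepsilon$ by $\varepsilon/2$. ◀

## 4 Proof for Hardness with Arbitrary Capacities

▶ **Theorem 14.** *There is $\varepsilon_0>0$ such that approximating Problem 1 within $1-\varepsilon_0$ is NP-hard on planar networks of maximum degree 7, when the deadline is exact and the data are arbitrary binary-encoded integers.*

**Proof.** Consider MAX-3SAT with exactly three literals per clause and exactly two occurrences of every literal. Approximating it within some constant factor below $1$ is NP-hard [3]. Take a formula with $N$ variables and $m=4N/3$ clauses. Let $b^*$ be the minimum number of unsatisfied clauses.

Fix a large integer constant $\Lambda$, and put

$$q=100N^2,\qquad T_j=q^{m+1-j}\ \ (0\le j\le m+1),\qquad Y=T_0,\qquad t=3Y,\qquad\kappa=2N.$$

*Construction.* Take grid vertices $(i,j)$ with rows $1\le i\le5N$ and columns $0\le j\le m$. A *thick* edge has capacity $\Lambda Y$. A *thin* edge of column $j$ has capacity $q^j=Y/T_j$.

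- Join $(i,j-1)$ to $(i,j)$ by a thick edge of transit time $T_{j-1}-T_j$.
- For $j\ge1$, join $(i,j)$ to $(i+1,j)$ by a thin edge of transit time $1$.
- Clause $j$ has a source with $Y$ evacuees. Join it to $(1,j)$ by a thin edge of transit time $t-T_j$.
- Each variable owns five consecutive rows and four *row sources* $e_1,\dots,e_4$, each with $\Lambda Y$ evacuees. Join the column-$0$ vertices of these rows to $e_1,e_2,e_3,e_4,e_1$, in this order, by thick edges of transit time $t-T_0$.
- Each variable has four *sites*. Site $a$ lies between its $a$th and $(a+1)$st rows, say $i$ and $i+1$. Sites 1 and 3 represent its positive occurrences, and sites 2 and 4 its negative occurrences. For an occurrence in clause $j$, join the site to $(i,j-1)$ and $(i+1,j-1)$ by thick edges of transit time $T_{j-1}$. Also join it to $(i,j)$ by a thin edge of column $j$ with transit time $1$.

Only the sources hold evacuees. Draw each site inside its grid cell, the clause sources above the grid, and the row sources to its left. This shows that the network is planar. Every vertex has degree at most 7 and at most three thin edges. All numbers have polynomially many bits.

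Let *zone $j$* consist of column $j$ and the sites of clause $j$. By induction along a route, an evacuee in zone $j$ has at most $T_j$ time steps remaining. Such an evacuee cannot return to a source, move to an earlier zone, or leave a site by a thick edge. Any thick edge that the evacuee can still use leads to zone $j+1$ and takes at least $T_j-T_{j+1}$ steps.

Write $\operatorname{loss}(S)$ for the total population minus $\mathsf{flow}_t(S)$.

*From an assignment to facilities.* Take an optimal assignment, and open the two sites of each true literal. Every row source can send all its evacuees at once along a row to an open site.

A satisfied clause $j$ can send $q^j$ evacuees per step to an open site for at least $T_j-5N$ steps, using only thin edges. It loses at most $5Nq^j\le5NY/q$ evacuees. Since $5Nm\le q$, the optimal loss is at most $(b^*+1)Y$.

*A lower bound on the loss.* Let $S$ be any set of $2N$ vertices, and consider an integral maximum flow. Call an evacuee *stray* if its route uses a thin edge followed by a thick edge.

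Such an evacuee finishes a thin edge of some column $j$ with between $T_j-T_{j+1}$ and $T_j$ steps remaining. Each direction of each thin edge thus accounts for at most $q^j(T_{j+1}+1)\le2Y/q$ stray evacuees. There are at most $5Nm+4N\le11N^2$ thin edges, so at most $Y$ evacuees are stray.

A vertex *covers* a row source $e$ if it is $e$, lies on a row joined to $e$, or is a site joined by a thick edge to such a row. Site $a$ covers $e_a$ and $e_{a+1}$, with indices modulo 4. Every other vertex covers at most one row source. A vertex *serves* clause $j$ if it is the source of that clause or lies in zone $j$.

Let $u$ be the number of row sources not covered by $S$, and let $b$ be the number of clauses not served by $S$. Only stray evacuees of an unserved clause reach a facility. A non-stray evacuee of an uncovered row source can reach a facility only through a thin edge. Each thin edge delivers at most $q^j(T_j+1)\le2Y$ evacuees to an endpoint, so at most $12NY$ evacuees arrive in this way. Therefore

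$$\operatorname{loss}(S)/Y\ge b+(\Lambda u-12N)^+-1.\tag{16}$$

*From facilities to an assignment.* Suppose that $f$ facilities of $S$ are not sites. Counted with multiplicity, $S$ covers at most $4N-f$ row sources, and it covers $4N-u$ distinct ones. Hence at most $u-f$ row sources are covered more than once.

A positive and a negative site of one variable always cover a common row source. Thus at most $u-f$ variables have open sites of both signs. Set a variable to true exactly when one of its positive sites is open. At most $b+f+2(u-f)\le b+2u$ clauses are then unsatisfied.

Finally, let $\varepsilon_0=1/(\Lambda(4\Lambda+2))$. The total population is at most $(4\Lambda+2)NY$. A $(1-\varepsilon_0)$-approximate solution therefore satisfies

$$\operatorname{loss}(S)/Y\le b^*+1+N/\Lambda.$$

By (16), we have $b\le b^*+2+N/\Lambda$ and, as $b^*\le4N/3$ and $N\ge3$, also $u\le16N/\Lambda$. The assignment leaves at most $b^*+2+33N/\Lambda$ clauses unsatisfied.

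At least $m/2$ clauses can always be satisfied, and formulas of bounded size can be solved exactly. For a sufficiently large constant $\Lambda$, we obtain an approximation that is NP-hard by [3]. ◀

## 5 Concluding Remarks

On networks excluding a fixed minor, the ratio $1-1/e$ for Problem 1 improves to $1-\varepsilon$ when the capacity spread is bounded or the deadline is slightly relaxed. Without either condition, the problem is APX-hard even on planar networks with binary-encoded data.

The schemes also bear on the second problem of [21], which asks for the fewest facilities that evacuate everyone. In either setting of Corollary 13, trying $\kappa=1,2,\dots$ gives a set no larger than that optimum which receives a $1-\varepsilon$ fraction of the population. This is not an approximation scheme for complete evacuation.

Our bound on the exchange size $r^*$ is a tower of exponentials of height $O(1/\varepsilon)$, so the algorithm is not practical as analyzed. It remains open whether exchanges of size polynomial in $1/\varepsilon$ suffice, and whether randomization can be removed. The reduction in Section 4 uses exponentially large numbers. Planar networks with an exact deadline and polynomially bounded data, but unbounded capacity spread, are not settled by either result.
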